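# On Dynamic Programming with Piecewise Scrambling Transitions: Bounded Relative Values Almost Always Give Exponential Convergence of Relaxed Value Iteration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study undiscounted value iteration on arbitrary state and action spaces. The usual scrambling condition is required only within each of $N$ pieces of the set of state-action pairs. Every compact model whose transition law is continuous in total variation has this property, whatever its chain structure.

Add a constant to the return on each piece. For almost every choice of these constants, boundedness of the discounted relative values implies that value iteration with Schweitzer's relaxation converges exponentially. This boundedness is necessary for convergence modulo constants. For uniformly distributed constants we bound the rate explicitly, without any mixing time.

The same holds for zero-sum stochastic games with $N$ states, and for games on arbitrary state spaces when each piece has a common minorant. In the $N$-state case the underlying condition number estimate is optimal up to a constant factor. For dynamic programming with finitely many states, arbitrary actions and a constant gain, we also show that unrelaxed value iteration, whenever it converges, does so exponentially for almost every perturbation.

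KEY WORDS & PHRASES: *average return, value iteration, scrambling condition, perturbed returns, stochastic games, Kemeny's constant.*

## 1. INTRODUCTION

The model consists of a measurable state space $S$, an action set $A$, a bounded return function $r$ and a transition law $q$. For a state-action pair $z=(s,a)$ and a bounded measurable function $u$, write

$$P_zu=\int u(y)\,q(dy|z),\qquad Tu(s)=\sup_{a\in A}\{r(s,a)+P_{(s,a)}u\},\qquad \|u\|=\sup u-\inf u .$$

The optimality equation for the average return asks for a bounded function $v$ and a constant $g$ with

$$v+g=Tv. \tag{1}$$

We try to solve it by the *relaxed value iteration*

$$u_{n+1}=(1-\tau)u_n+\tau Tu_n,\qquad 0<\tau<1. \tag{2}$$

This is ordinary value iteration after the data transformation of SCHWEITZER [14], the standard device for removing periodicity.

There are two classical routes to exponential convergence. For finite $S$ and $A$, SCHWEITZER & FEDERGRUEN [15] showed that convergence of value iteration is automatically exponential. For general $S$ and compact $A$, TIJMS [16] obtained it from continuity assumptions and a scrambling condition: transition laws from different states must overlap, whatever the actions. He also noted that the first result does not survive the passage to infinite state spaces.

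Later work relaxed scrambling to other recurrency conditions imposed on all policies, see FEDERGRUEN, SCHWEITZER & TIJMS [5] and CAVAZOS-CADENA [3]. The general non-asymptotic bounds of LEE & RYU [9] and ZUREK & CHEN [17] need no such condition, but they decay only like $1/n$. Indeed, two states and an interval of actions can already make (2) that slow (Example 1).

We show that slow convergence is exceptional. Scrambling is required only inside each of $N$ pieces of $S\times A$. This is a compactness requirement, and it allows policies with several ergodic classes or arbitrarily slow mixing. The return on piece $k$ is increased by a number $\xi_k$. We prove the following.

* For almost every $\xi\in\mathbb R^N$, if (2) converges modulo constants from one starting function, then it converges exponentially from all of them.
* Let $\xi$ be uniform on $[0,\sigma]^N$, and fix $D$ and $\delta$. Outside an event of probability $\delta$, if the discounted values have span at most $D$, then (1) has a condition number of order at most
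$$\rho^{-1}\Big(1+\frac{ND\log (2N)}{\sigma\delta}\Big),$$
where $\rho$ is the overlap within a piece.
* For zero-sum stochastic games with $N$ states and one perturbation per state, the corresponding bound is $36ND/(\sigma\delta)$. It cannot be improved by more than a constant factor. It extends to games on arbitrary state spaces if each piece has a common minorant.

Section 2 treats dynamic programming and section 3 treats games. Section 4 derives the rates of convergence, and removes the relaxation for dynamic programming with finite $S$. Section 5 contains examples. All results concern a gain $g$ that does not depend on the state, and Example 3 shows why.

## 2. A CONDITION NUMBER FOR THE OPTIMALITY EQUATION

Let $\psi_1,\dots,\psi_N$ be nonnegative functions on $S\times A$ with sum 1. They may be the indicators of a partition, or a continuous partition of unity. Let $T_\xi$ be the operator $T$ for the return $r+\langle\xi,\psi\rangle$. Our assumptions are as follows.

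**C1.** There is a uniformly closed linear space $\mathcal F$ of bounded measurable functions on $S$, containing the constants, which every $T_\xi$ maps into itself.

**C2.** There is a $\rho\in(0,1]$ such that $\sup_B|q(B|z)-q(B|z')|\le 1-\rho$ whenever $\psi_k(z)\psi_k(z')>0$ for some $k$.

Assumption C1 only settles measurability. Under the continuity assumptions A1-A2 of [16], with continuous $\psi$, one can take the bounded continuous functions. For pairs $z,z'$ as in C2 we have

$$|P_zu-P_{z'}u|\le(1-\rho)\|u\|. \tag{3}$$

For $N=1$, C2 is essentially the scrambling assumption A5' of [16], which however exempts pairs with the same state.

Suppose that $S$ and $A$ are compact metric, $r$ is continuous and $q(\cdot|z)$ is continuous in total variation. Then C1-C2 always hold, with $\rho=1/2$. To see this, cover $S\times A$ by finitely many open sets on which the laws differ by at most $1/2$, and take a subordinate partition of unity.

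We next collect some facts valid for every *monotone homogeneous* map $T$ of $\mathcal F$ into itself. By this we mean that $T$ preserves order and $T(u+c)=Tu+c$ for constants $c$. First,

$$\inf(u-w)\le Tu-Tw\le\sup(u-w). \tag{4}$$

So $T$ is nonexpansive for the span and for the supremum norm. Subtracting $u-w$ in the right-hand inequality gives

$$\inf(Tu-u)\le\sup(Tw-w). \tag{5}$$

Put $R(u)=\|Tu-u\|$. For $0<\alpha<1$ let $V_\alpha$ be the discounted value, that is, the fixed point of $u\mapsto T(\alpha u)$. By monotone iteration,

$$T(\alpha W)\ge W+c\quad\text{implies}\quad V_\alpha\ge W+c/(1-\alpha), \tag{6}$$

and likewise with both inequalities reversed. We also have

$$R(\alpha V_\alpha)=(1-\alpha)\|V_\alpha\|,\qquad\text{and}\qquad \|V_\alpha\|\le2\|v\|\ \text{ if $v$ solves (1)}. \tag{7}$$

For the second assertion take $\inf v=0$, and apply (6) to $v+g-(1-\alpha)\|v\|\le T(\alpha v)\le v+g$.

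Write $V^\xi_\alpha$ for the discounted value of $T_\xi$, and put

$$D(\xi)=\sup_{0<\alpha<1}\|V_\alpha^\xi\| .$$

Finiteness of $D(\xi)$ is the boundedness condition used by ROSS [13]. By (7) it is necessary for solvability of (1). It holds, for instance, if $S$ is finite and every state can be reached from every other under a suitable policy.

DEFINITION. $T$ is *$(D,\kappa)$-regular* if (1) has a solution $v\in\mathcal F$ with $\|v\|\le D$ such that

$$\min\{\|u-v\|,D\}\le\kappa\,\|Tu-u\|\qquad\text{for all }u\in\mathcal F. \tag{8}$$

In that case $v$ is unique up to a constant. We refer to $\kappa$ as a condition number.

From now on $D,\sigma>0$ and $0<\delta<1$ are given, and $\mathbb P$ and $\mathbb E$ refer to the uniform distribution of $\xi$ on $[0,\sigma]^N$. We write $1_J$ for the indicator vector of $J\subset\{1,\dots,N\}$ and $e_k$ for the $k$-th unit vector.

Fix $\beta\in(0,1)$ and put

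$$\alpha=1-\beta,\qquad \kappa_\beta=\frac{128}{\rho\beta},\qquad h=192\,\beta D,\qquad G(\xi)=\beta\sup_sV_\alpha^\xi(s).$$

Successive approximation of $V_\alpha^\xi$ shows that $G$ is convex and nondecreasing. Adding $c$ to all coordinates of $\xi$ adds $c$ to $G$. Hence all subgradients of $G$ are probability vectors.

Let $E_\beta$ be the closed set of those $\xi\in[0,\sigma]^N$ for which some $J$ satisfies

$$\min\{G(\xi+h1_J),\,G(\xi+h1_{J^c})\}\ge G(\xi)+\tfrac{31}{32}h. \tag{9}$$

Informally, (9) says that there are two nearly optimal ways to act which use almost disjoint sets of pieces.

LEMMA 1. *Assume C1-C2 and let $\xi\in[0,\sigma]^N\setminus E_\beta$. Then, for $T=T_\xi$ and all $u,w\in\mathcal F$ with $\|w\|\le D$,*

$$\min\{\|u-w\|,D\}\le\kappa_\beta\,(R(u)+R(w)).$$

PROOF. Put $L=\|u-w\|$ and $\varepsilon=R(u)+R(w)$, and suppose that $\min\{L,D\}>\kappa_\beta\varepsilon$. We derive (9).

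Adding constants, we may assume that $\inf w=0$ and that $e=u-w$ has infimum 0. Let $g=\sup(Tw-w)$. Applying (5) in both directions gives

$$Tw-w\ge g-\varepsilon,\qquad Tu-u\ge g-\varepsilon,\qquad |Tu-Tw-e|\le\varepsilon .$$

Since $T(\alpha w)\le Tw\le w+g$, the reversed form of (6) gives

$$G(\xi)\le g+\beta D. \tag{10}$$

Let $J$ be the set of $k$ for which some $z$ has $\psi_k(z)>0$ and $P_ze<\rho L/2$. We treat the two cases

$$(y,\varphi,I)=(w,\ e/L,\ J)\qquad\text{and}\qquad(y,\varphi,I)=(u-L,\ 1-e/L,\ J^c)$$

together. In both, $\inf\varphi=0$ and

$$w-L\varphi\le y\le D,\qquad Ty\ge y+g-\varepsilon,\qquad T(y+L\varphi)\le Ty+L\varphi+\varepsilon. \tag{11}$$

Moreover,

$$\sum_{k\in I}\psi_k(z)\ge1-\frac2\rho P_z\varphi\qquad\text{for all } z. \tag{12}$$

This is trivial if $P_z\varphi\ge\rho/2$. Otherwise every $k$ with $\psi_k(z)>0$ belongs to $I$. In the first case this is the definition of $J$. In the second case $P_ze>L-\rho L/2$, and $k\in J$ would contradict (3).

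Put $c=2h/(\rho\beta)$, so that $2h/\rho+\alpha c=c$, and let $W=y-c\varphi$. By (11) we have $\sup W\ge0$ and $\alpha W\ge y-\beta D-\alpha c\varphi$. Hence, by (12), for every $z=(s,a)$,

$$T_{\xi+h1_I}(\alpha W)(s)\ge\big[r(z)+\langle\xi,\psi(z)\rangle+P_zy\big]-\beta D+h-cP_z\varphi .$$

Let $a$ run through a sequence along which the bracket tends to $Ty(s)$. The last inequality in (11) shows that $\limsup P_z\varphi\le\varphi(s)+\varepsilon/L$ along this sequence. Therefore

$$T_{\xi+h1_I}(\alpha W)\ge W+g-\varepsilon-\beta D+h-c\varepsilon/L .$$

Now (6), $\sup W\ge0$ and (10) yield

$$G(\xi+h1_I)\ge G(\xi)+h-(\varepsilon+2\beta D)-c\varepsilon/L .$$

Finally $\varepsilon+2\beta D\le3\beta D=h/64$ and $c\varepsilon/L\le c/\kappa_\beta=h/64$. This proves (9), a contradiction. $\square$

LEMMA 2. $\ \mathbb P(E_\beta)\le N\log_2(16N)\,h/\sigma$.

PROOF. The function $G$ is differentiable almost everywhere. Let $\xi\in E_\beta$ be a point of differentiability, let $p=\nabla G(\xi)$, and take $J$ as in (9). By symmetry we may assume $\sum_{k\in J}p_k\ge1/2$.

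Let $p'$ be a subgradient at $\xi+h1_{J^c}$. From (9) we get

$$\sum_{k\in J}p'_k\le\frac1{32},\qquad G(x)\ge G(\xi)-\frac h{32}+\langle p',x-\xi\rangle\quad\text{for all }x .$$

The indices $k\in J$ with $p_k\ge4p'_k$ and $p_k>1/(8N)$ thus carry $p$-mass at least $\frac12-\frac18-\frac18=\frac14$. Each of them satisfies

$$p_k>\frac1{8N}\qquad\text{and}\qquad G\Big(\xi-\frac h{8p_k}e_k\Big)\ge G(\xi)-\frac h{16}. \tag{13}$$

Writing $A_k$ for the event (13), we obtain $\mathbb P(E_\beta)\le4\sum_k\mathbb E[p_k1_{A_k}]$.

Fix all coordinates except the $k$-th. Let $f$ be the resulting convex function of one variable and $f'_+$ its right derivative. Put $\theta_j=\sup\{\theta:f'_+(\theta)\le2^{-j-1}\}$.

On $A_k$, convexity gives $f'_+(\xi_k-h/(8p_k))\le p_k/2$. If in addition $2^{-j-1}<p_k\le2^{-j}$, it follows that

$$\theta_j\le\xi_k\le\theta_j+2^jh/4 .$$

So each $j$ contributes at most $h/4$ to $\int p_k1_{A_k}\,d\xi_k$. At most $\log_2(16N)$ values of $j$ occur. Dividing by $\sigma$ and summing over $k$ proves the lemma. $\square$

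THEOREM 1. *Assume C1-C2. There is a Borel set $E$ with $\mathbb P(E)\le\delta$ such that $T_\xi$ is $(D,\kappa)$-regular for every $\xi\in[0,\sigma]^N\setminus E$ with $D(\xi)\le D$, where*

$$\kappa=\frac{128}{\rho}\Big(1+\frac{192\,N\log_2(16N)\,D}{\sigma\delta}\Big).$$

PROOF. Choose $\beta$ so that $\kappa_\beta=\kappa$, and take $E=E_\beta$. Lemma 2 gives $\mathbb P(E)\le\delta$.

Let $\xi\notin E$ and $D(\xi)\le D$. For discount factors $\gamma\uparrow1$, the functions $w_\gamma=\gamma V_\gamma^\xi$ satisfy $\|w_\gamma\|\le D$, and $R(w_\gamma)\to0$ by (7). By Lemma 1 they are Cauchy modulo constants. Their limit $v$ has $\|v\|\le D$ and $R(v)=0$, so it solves (1). Lemma 1 with $w=v$ is (8). $\square$

That generic perturbations break ties between optimal invariant measures is an idea of MAÑÉ [11]. Lemma 2 is a continuous relative of the isolation lemmas of MULMULEY, VAZIRANI & VAZIRANI [12] and BEIER & VÖCKING [2]. For finite models, ZUREK & CHEN [18] use a related Bellman condition number, which they bound by the worst mixing time over all policies. No such quantity enters Theorem 1.

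## 3. STOCHASTIC GAMES

For games $G$ is no longer convex, and Lemma 2 is not available. We use a different argument. The divergence of the relative value vector, as a function of $\xi$, is Kemeny's constant of the optimal Markov chain. Integrating this divergence shows that the chain has small passage times on average.

Let $T$ be any monotone homogeneous map of $\mathbb R^N$ into itself, and put $T_\xi u=Tu+\xi$. This covers Shapley operators of zero-sum stochastic games with $N$ states, including simultaneous moves. It also covers robust and risk-sensitive dynamic programming, and the model of section 1 with $N$ states and arbitrary actions.

Fix $\alpha\in(0,1)$. Let $\bar u$ be the mean of the coordinates of $u$, and put

$$T^\alpha u=T(\alpha u)+(1-\alpha)\bar u,\qquad V=V_\alpha^\xi,\qquad g=(1-\alpha)\bar V .$$

Then $T^\alpha$ is monotone homogeneous, and

$$V+g=T^\alpha V+\xi. \tag{14}$$

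Both $V$ and $g$ are nondecreasing Lipschitz functions of $\xi$. Write $\partial_k=\partial/\partial\xi_k$ and $\Omega=\{\xi:\|V\|<2D\}$.

LEMMA 3. *Almost everywhere $\sum_k\partial_kg=1$. Moreover,*

$$\mathbb E\Big[1_\Omega\sum_k\|\partial_kV\|\Big]\le\frac{8ND}\sigma .$$

PROOF. The inverse map $V\mapsto\xi=V-T(\alpha V)$ is Lipschitz, so it sends null sets to null sets. By Rademacher's theorem, for almost every $\xi$ the function $V$ is differentiable at $\xi$ and $T^\alpha$ is differentiable at $V$.

The derivative of $T^\alpha$ there is a stochastic matrix $P$ with positive entries. Let $\pi$ be its stationary distribution and $m_{ik}$ its mean first passage times, with $m_{kk}=0$. Differentiating (14) gives

$$\partial_kV+\partial_kg=P\,\partial_kV+e_k .$$

Multiplication by $\pi$ shows that $\partial_kg=\pi_k$, which proves the first assertion. The equations with index $i\ne k$ are then those of the passage times to $k$, multiplied by $\pi_k$. Hence

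$$\partial_kV(k)-\partial_kV(i)=\pi_km_{ik}\ge0. \tag{15}$$

Kemeny's constant $K=\sum_k\pi_km_{ik}$ does not depend on $i$, see KEMENY & SNELL [8]. By (15),

$$K=\sum_k\partial_k\big(V(k)-V(1)\big).$$

On almost every line in direction $e_k$, the function $V(k)-V(1)$ is Lipschitz and nondecreasing. On $\Omega$ it lies in $(-2D,2D)$. Integrating along these lines gives $\mathbb E[1_\Omega K]\le4ND/\sigma$.

Averaging $m_{ik}\le m_{ij}+m_{jk}$ over $j$ with weights $\pi_j$ gives $m_{ik}\le K+\sum_j\pi_jm_{jk}$. So, by (15),

$$\sum_k\|\partial_kV\|=\sum_k\pi_k\max_im_{ik}\le2K. \qquad\square$$

The next lemma turns this bound on derivatives into an estimate for all $u$ at once.

LEMMA 4. *Let $t=18ND/(\sigma\delta)$. There is a Borel set $E^\alpha$ with $\mathbb P(E^\alpha)\le\delta$ such that, if $\xi\in[0,\sigma]^N\setminus E^\alpha$ and $\|V\|\le D$, then*

$$\min\{\|u-V\|,D\}\le2t\,\|T^\alpha u+\xi-u\|\qquad\text{for all }u\in\mathbb R^N.$$

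PROOF. Fix $k$ and all coordinates of $\xi$ except the $k$-th. On $[0,\sigma]$ consider the measures

$$d\mu=1_\Omega\|\partial_kV\|\,d\xi_k,\qquad d\nu=\partial_kg\,d\xi_k .$$

Let $B_k$ be the set of $\xi$ for which at least one of the following holds:

(i) $\nu([0,\xi_k])\le D/t$ or $\nu([\xi_k,\sigma])\le D/t$;

(ii) $\xi_k$ lies in a relatively open subinterval $I$ of $[0,\sigma]$ with $\mu(I)>t\nu(I)$.

Countably many intervals suffice in (ii), so $B_k$ is Borel. A finite family of intervals has a subfamily with the same union which covers no point more than twice. This gives the usual maximal inequality: the points of the line satisfying (ii) have $\nu$-measure at most $2\mu([0,\sigma])/t$. Those satisfying (i) have $\nu$-measure at most $2D/t$.

Put $E^\alpha=\bigcap_kB_k$. By Lemma 3,

$$\mathbb P(E^\alpha)\le\sum_k\mathbb E[\partial_kg\,1_{B_k}]\le\frac2t\Big(\frac{ND}\sigma+\frac{8ND}\sigma\Big)=\delta .$$

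Now let $\xi\notin B_k$ for some $k$, and let $\|V\|\le D$. The assertion is trivial unless we can choose $\varepsilon$ with

$$\|T^\alpha u+\xi-u\|<\varepsilon<D/t .$$

By (5) and (14), all coordinates of $T^\alpha u+\xi-u$ then lie in $(g-\varepsilon,g+\varepsilon)$.

Since (i) fails, we can move $\xi_k$ up or down within $[0,\sigma]$ until $g$ becomes $g+\varepsilon$ or $g-\varepsilon$. Call the resulting vectors $V^+$ and $V^-$. Since (ii) fails, each of the two intervals traversed has $\mu$-measure at most $t\varepsilon<D$. So the span of $V$ cannot reach $2D$ on the way. Both paths stay in $\Omega$, and

$$\|V^\pm-V\|\le t\varepsilon .$$

For $i\ne k$ we have

$$(T^\alpha V^++\xi-V^+)(i)=g+\varepsilon>(T^\alpha u+\xi-u)(i).$$

By (4) this is impossible at a point where $V^+-u$ is maximal. Hence $V^+-u$ is maximal at $k$. In the same way $V^--u$ is minimal at $k$. It follows that, for all $i$,

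$$-\|V^+-V\|\le(u-V)(i)-(u-V)(k)\le\|V^--V\| .$$

Thus $\|u-V\|\le2t\varepsilon$. Let $\varepsilon$ decrease to $\|T^\alpha u+\xi-u\|$. $\square$

THEOREM 2. *Let $T$ be a monotone homogeneous map of $\mathbb R^N$ into itself, and let $T_\xi=T+\xi$. There is a Borel set $E$ with $\mathbb P(E)\le\delta$ such that $T_\xi$ is $(D,\kappa)$-regular for every $\xi\in[0,\sigma]^N\setminus E$ with $D(\xi)\le D$, where*

$$\kappa=\frac{36ND}{\sigma\delta}.$$

PROOF. Take $\alpha_n\uparrow1$ and $E=\liminf_nE^{\alpha_n}$. By Fatou's lemma $\mathbb P(E)\le\delta$.

If $\xi\notin E$ and $D(\xi)\le D$, then Lemma 4 applies for infinitely many $n$. Along a subsequence of these, $V_{\alpha_n}^\xi$ converges modulo constants to some $v$ with $\|v\|\le D$. By (7), $v$ solves (1) for $T_\xi$. Since $T^{\alpha_n}u\to Tu$, the inequality of Lemma 4 becomes (8). $\square$

We now return to an arbitrary state space. Let $q(\cdot|z)$ and $\psi(z)$ be indexed by any set $Z$, and let $\mathcal F$ be a function space as in C1. Consider operators

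$$T_\xi u=M\big(Pu+\langle\xi,\psi\rangle\big).$$

Here $Pu$ is the function $z\mapsto P_zu$. The map $M$ sends the functions on $Z$ of the displayed form into $\mathcal F$, preserves order and commutes with the addition of constants. For a game, $z=(s,a,b)$ and $Mw(s)$ is the value of the one-stage game $r(s,\cdot,\cdot)+w(s,\cdot,\cdot)$. In place of C2 we assume

**C2'.** There are $\rho\in(0,1]$ and probability measures $\phi_1,\dots,\phi_N$ on $S$ such that $q(\cdot|z)\ge\rho\sum_k\psi_k(z)\phi_k$ for all $z$.

THEOREM 3. *For these operators, under C2', the conclusion of Theorem 1 holds with*

$$\kappa=\frac{73N}\delta\Big(\frac1\rho+\frac D\sigma\Big).$$

PROOF. We use an $N$-measure version of the reduction to discounting in ROSS [13]. Let $\phi u\in\mathbb R^N$ have coordinates $\int u\,d\phi_k$. For $y\in\mathbb R^N$ put

$$H_yu=T_{\rho(y-\phi u)}\,u .$$

By C2' this is nondecreasing in $u$ and in $y$. Adding $c$ to $u$ adds $(1-\rho)c$ to it, and adding $c$ to $y$ adds $\rho c$. So $H_y$ is a $(1-\rho)$-contraction for the supremum norm. Its fixed point $U(y)$ is nondecreasing in $y$, with $U(y+c)=U(y)+c$. Hence $\Phi y=\phi U(y)$ is a monotone homogeneous map of $\mathbb R^N$.

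Given $u\in\mathcal F$, write $R(u)=\|T_\xi u-u\|$ and choose a constant $c$ with $|T_\xi u-u-c|\le R(u)/2$. Put $y=\phi u+(\xi-c)/\rho$. Then $H_yu=T_\xi u-c$, and so

$$\|U(y)-u\|\le\frac{R(u)}\rho,\qquad\Big\|\Phi y+\frac\xi\rho-y\Big\|\le\frac{R(u)}\rho,\qquad\|y\|\le\|u\|+\frac\sigma\rho. \tag{16}$$

Suppose $D(\xi)\le D$. Take $u=\alpha V_\alpha^\xi$ in (16) and let $\alpha\uparrow1$ along a suitable sequence. This gives a solution $y^*$ of the optimality equation for $\Phi+\xi/\rho$, with $\|y^*\|\le D+\sigma/\rho$. By (7), the discounted values of $\Phi+\xi/\rho$ have span at most $D'=2(D+\sigma/\rho)$.

Apply Theorem 2 to $\Phi$, with $D'$ and $\sigma/\rho$ in place of $D$ and $\sigma$. Outside a set of probability at most $\delta$, the map $\Phi+\xi/\rho$ is then $(D',\kappa')$-regular, where $\kappa'=72N(1+\rho D/\sigma)/\delta$.

Put $v=U(y^*)$. Since $U$ is nonexpansive for the span, (16) gives

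$$\min\{\|u-v\|,D\}\le\frac{1+\kappa'}\rho R(u)\le\kappa R(u)\qquad\text{for all }u\in\mathcal F.$$

In particular $\alpha V^\xi_\alpha\to v$ modulo constants. So $v$ solves (1) and $\|v\|\le D$. $\square$

The closest earlier results are these. For ergodic games with finitely many states, generic uniqueness of $v$ under state-dependent perturbations was proved by AKIAN, GAUBERT & HOCHART [1] for finite actions and perfect information, and by HOCHART [7] in general, in the sense of Baire category. These results give no rate. LOFF & SKOMRA [10] bound a condition number with high probability for deterministic games on ergodic graphs, with every payoff perturbed independently. Theorem 2 allows random transitions, simultaneous moves and infinite action sets, and it uses only $N$ random numbers.

## 4. THE RATE OF CONVERGENCE OF VALUE ITERATION

Passing from an error bound such as (8) to an exponential rate is a standard step. We use the following theorem of COMINETTI, SOTO & VAISMAN [4]. If $T$ is a nonexpansive map of a convex subset $C$ of a normed space into itself, then the iterates (2) satisfy

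$$\|Tu_n-u_n\|\le\frac{\operatorname{diam}C}{\sqrt{\pi n\tau(1-\tau)}}. \tag{17}$$

Part (b) below uses anchoring in the manner of HALPERN [6], cf. [9, 17].

THEOREM 4. *Let $T$ be monotone homogeneous and $(D,\kappa)$-regular, with $\kappa\ge1$. Suppose that $d=\|u_0-v\|\le D$, as holds for $u_0=0$.*

(a) *Put $m=\lceil6\kappa^2/(\tau(1-\tau))\rceil$. There is a constant $c$ such that the iterates (2) satisfy*

$$|u_n(s)-n\tau g-v(s)-c|\le2^{-\lfloor n/m\rfloor}d\qquad\text{for all }n\text{ and }s .$$

(b) *Put $\lambda=1/(8\kappa)$, $w_0=u_0$ and $w_{j+1}=\lambda u_0+(1-\lambda)Tw_j$. Then $\|w_j-v\|\le d/2$ for $j\ge13\kappa$. Restarting after each halving therefore reaches $\|w-v\|\le\varepsilon<d$ with at most $\lceil13\kappa\rceil\lceil\log_2(d/\varepsilon)\rceil$ evaluations of $T$.*

PROOF. Work modulo constants. The ball $C=\{u:\|u-v\|\le d\}$ is invariant under $T$, and on it (8) reads $\|u-v\|\le\kappa R(u)$.

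(a) By (17), $\|u_m-v\|\le2d/\sqrt{6\pi}\le d/2$. Repeating this gives $\|u_n-v\|\le2^{-\lfloor n/m\rfloor}d$. By (4), the supremum of $u_n-n\tau g-v$ is nonincreasing in $n$ and its infimum is nondecreasing. As in [16], take $c$ to be their common limit.

(b) The map $w\mapsto\lambda u_0+(1-\lambda)Tw$ is a $(1-\lambda)$-contraction of $C$. Its fixed point $w^*$ has $R(w^*)=\lambda\|Tw^*-u_0\|\le2\lambda d$, so $\|w^*-v\|\le d/4$. For $j\ge13\kappa$ we get $\|w_j-w^*\|\le\frac54e^{-13/8}d\le d/4$. $\square$

COROLLARY. *In the setting of Theorem 1, 2 or 3, for Lebesgue almost every $\xi\in\mathbb R^N$ the following statements about $T_\xi$ are equivalent.*

(i) *$D(\xi)<\infty$.*

(ii) *Equation (1) has a solution in $\mathcal F$.*

(iii) *For some $u_0\in\mathcal F$ and $\tau\in(0,1)$, the iterates (2) converge uniformly modulo constants.*

(iv) *$T_\xi$ is $(D,\kappa)$-regular for some $D$ and $\kappa$, and $u_n-n\tau g$ converges uniformly and exponentially fast for every $u_0\in\mathcal F$ and $\tau\in(0,1)$.*

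PROOF. The implications (iv) $\Rightarrow$ (iii) $\Rightarrow$ (ii) are clear, and (ii) $\Rightarrow$ (i) is (7).

Theorems 1-3 apply to any unit cube, since a shift of $\xi$ can be absorbed into the operator. For each lattice cube and each integer $D\ge1$, intersect the exceptional sets for $\delta=1/2,1/3,\dots$. The union of these intersections is a null set.

Let $\xi$ lie outside it and satisfy (i). Then $T_\xi$ is $(D,\kappa)$-regular for every large integer $D$, with some $\kappa\ge1$ depending on $D$. Choose $D\ge\|u_0-v\|$ and apply Theorem 4(a). $\square$

For dynamic programming with finitely many states the relaxation can be dropped. This extends the constant-gain case of [15] to arbitrary action sets, for almost every return.

THEOREM 5. *Let $T$ be the operator of section 1 with $S=\{1,\dots,N\}$ and any action set, and let $T_\xi=T+\xi$. For almost every $\xi$ the following holds. Whenever $T_\xi^nu_0-ng$ converges for a vector $u_0$ and a constant $g$, it converges exponentially fast.*

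PROOF. Each coordinate $T_i$ of $T$ is convex and nondecreasing. Let $\mathcal N$ consist of the points $u$ where $T$ is not differentiable, and of those where, for some $i$ and $j$,

$$\frac{\partial T_i}{\partial u(j)}(u)=0\qquad\text{but}\qquad T_i(u+\theta e_j)>T_i(u)\ \text{ for all }\theta>0 .$$

For fixed $i,j$ the latter happens at no more than one point of each line in direction $e_j$. So $\mathcal N$ is a null set, and it is invariant under adding constants.

The map $F(u)=u-Tu+u(1)$ is Lipschitz, so $F(\mathcal N)$ is null. If $(v,g)$ solves (1) for $T_\xi$, then $F(v-v(1)+g)=\xi$. Hence, for almost every $\xi$, no solution lies in $\mathcal N$. Fix such a $\xi$ for which the Corollary also holds.

Let $v$ be the limit of $T_\xi^nu_0-ng$. It solves (1). The errors $x_n=T_\xi^nu_0-ng-v$ tend to 0 and satisfy $x_{n+1}=T(v+x_n)-Tv$.

Let $P$ be the derivative of $T$ at $v$, a stochastic matrix. If $Px=x$, then $R(v+\theta x)=o(\theta)$, so $x$ is constant by (8). Thus $P$ has a single recurrent class $C$. Let $C_l$ be its cyclic subclasses, with $P$ leading from $C_l$ to $C_{l+1}$. Let $\omega(x)$ be the largest oscillation of $x$ on one subclass.

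Take $i\in C_l$ and a small vector $x$. Write $x=c+x'+x''$, where $c$ is a value of $x$ on $C_{l+1}$, the vector $x'$ vanishes off $C_{l+1}$, and $x''$ vanishes on $C_{l+1}$. Then $\max|x'|\le\omega(x)$.

We have $P_{ij}=0$ for $j\notin C_{l+1}$, and $v\notin\mathcal N$. So convexity gives $T_i(v+2x'')\le T_i(v)$ for small $x$. Using convexity again,

$$0\le T_i(v+x)-T_i(v)-(Px)(i)\le\tfrac12\big[T_i(v+2x')-T_i(v)-2(Px')(i)\big]=o(\omega(x)).$$

Consequently $x_{n+1}=Px_n+o(\omega(x_n))$ on $C$.

Choose $m$ so large that $\omega(P^mx)\le\omega(x)/4$ for all $x$, and that every row of $P^m$ has mass at most $1/4$ outside $C$. Then $\omega(x_{n+m})\le\omega(x_n)/2$ for large $n$, so $\omega(x_n)$ decays exponentially.

For large $n$, $i\in C_l$ and $j\in C_{l+1}$ we also have $|x_{n+1}(i)-x_n(j)|\le2\omega(x_n)$. Since $x_n\to0$, telescoping gives

$$\max_C|x_n|\le2\sum_{k\ge n}\omega(x_k),$$

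which decays exponentially. Finally $x_{n+m}=P^mx_n+o(\max|x_n|)$ on all of $S$. Hence

$$\max|x_{n+m}|\le\max_C|x_n|+\tfrac12\max|x_n|$$

for large $n$, and the theorem follows. $\square$

## 5. EXAMPLES

EXAMPLE 1 (*exceptional returns exist*). Let $S=\{1,2\}$ and $A=[0,\frac12]$. State 1 is absorbing with return 0. In state 2, action $a$ has return $-a^2$ and leads to state 1 with probability $a$.

Assumption C2 holds with the two states as pieces and $\rho=1/2$. For $\xi=0$, equation (1) is solved by $v=0$ and $g=0$. Put $x_n=u_n(1)-u_n(2)$ and start from $x_0=1$. Then $x_{n+1}=x_n-\tau x_n^2/4$, so $x_n\sim4/(\tau n)$. This includes the case $\tau=1$.

EXAMPLE 2 (*sharpness of the condition number*). Take $N\ge2$ states and $\Delta\ge\sigma$. One may stay put at no cost, or move to any other state at cost $\Delta$. Thus

$$Tu(i)=\max\{u(i),\ \max_ju(j)-\Delta\}.$$

For $T_\xi=T+\xi$ we have $D(\xi)\le\Delta+\sigma\le D$, where we take $D=2\Delta$.

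Number the states so that $\xi_1>\xi_2$ are the two largest coordinates. Then (1) is solved by $g=\xi_1$, $v(1)=0$ and $v(i)=\xi_i-\xi_1-\Delta$ for $i\neq1$. Let $u$ agree with $v$ except that $u(2)=0$. Then $\|u-v\|\ge\Delta$ and $R(u)=\xi_1-\xi_2$.

So regularity fails when $\xi_1-\xi_2<\Delta/\kappa$. This event has probability

$$1-\Big(1-\frac\Delta{\sigma\kappa}\Big)_+^N\ge\frac12\min\Big\{1,\frac{ND}{2\sigma\kappa}\Big\}.$$

For $\delta<1/2$ and $D\ge2\sigma$, Theorem 2 therefore cannot hold with $\kappa<ND/(4\sigma\delta)$.

If the pieces are instead defined by the destination of the move, then C2 and C2' hold with $\rho=1$. The perturbed operator is $u\mapsto T(u+\xi)$, and the same argument applies to $v-\xi$ and $u-\xi$. So in this range, and for $\rho=1$, Theorem 3 is sharp up to a constant and Theorem 1 is sharp up to a factor of order $\log N$.

EXAMPLE 3 (*the gain must be constant*). States 1 and 2 are absorbing, with returns 0 and 1. In state 3, action $a\in[0,1]$ has return $a$. It leads to state 1 with probability $a^2$ and to state 2 otherwise.

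Let $u_n=T_\xi^n0$ with $T_\xi=T+\xi$, and suppose that $b=1+\xi_2-\xi_1>0$. For large $n$,

$$u_{n+1}(3)=\xi_3+n(1+\xi_2)+\frac1{4nb}.$$

With the state-dependent gain $g(s)$, the sequence $u_n(s)-ng(s)$ thus converges, but only at rate $1/n$, for an open set of $\xi$. Hence Theorem 5 does not extend to state-dependent gains.

## REFERENCES

[1] AKIAN, M., S. GAUBERT & A. HOCHART, *Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information*, J. Math. Anal. Appl., Vol. 457 (2018), 1038-1064.

[2] BEIER, R. & B. VÖCKING, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., Vol. 35 (2006), 855-881.

[3] CAVAZOS-CADENA, R., *A note on the convergence rate of the value iteration scheme in controlled Markov chains*, Systems Control Lett., Vol. 33 (1998), 221-230.

[4] COMINETTI, R., J.A. SOTO & J. VAISMAN, *On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., Vol. 199 (2014), 757-772.

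[5] FEDERGRUEN, A., P.J. SCHWEITZER & H.C. TIJMS, *Contraction mappings underlying undiscounted Markov decision problems*, J. Math. Anal. Appl., Vol. 65 (1978), 711-730.

[6] HALPERN, B., *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., Vol. 73 (1967), 957-961.

[7] HOCHART, A., *An accretive operator approach to ergodic zero-sum stochastic games*, J. Dyn. Games, Vol. 6 (2019), 27-51.

[8] KEMENY, J.G. & J.L. SNELL, *Finite Markov Chains*, Van Nostrand, Princeton, 1960.

[9] LEE, J. & E.K. RYU, *Optimal non-asymptotic rates of value iteration for average-reward MDPs*, Proc. ICLR, 2025.

[10] LOFF, B. & M. SKOMRA, *Smoothed analysis of deterministic discounted and mean-payoff games*, Proc. ICALP, 2024.

[11] MAÑÉ, R., *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity, Vol. 9 (1996), 273-310.

[12] MULMULEY, K., U.V. VAZIRANI & V.V. VAZIRANI, *Matching is as easy as matrix inversion*, Combinatorica, Vol. 7 (1987), 105-113.

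[13] ROSS, S.M., *Arbitrary state Markovian decision processes*, Ann. Math. Statist., Vol. 39 (1968), 2118-2122.

[14] SCHWEITZER, P.J., *Iterative solution of the functional equations of undiscounted Markov renewal programming*, J. Math. Anal. Appl., Vol. 34 (1971), 495-501.

[15] SCHWEITZER, P.J. & A. FEDERGRUEN, *Geometric convergence of value-iteration in multichain Markov decision problems*, Adv. Appl. Probab., Vol. 11 (1979), 188-217.

[16] TIJMS, H.C., *On dynamic programming with arbitrary state space, compact action space and the average return as criterion*, Report BW 55/75, Mathematisch Centrum, Amsterdam, 1975.

[17] ZUREK, M. & Y. CHEN, *Faster fixed-point methods for multichain MDPs*, arXiv:2506.20910, 2025.

[18] ZUREK, M. & Y. CHEN, *Optimal model-free learning in average-reward MDPs via Bellman sharpness*, arXiv:2612.02786, 2026.
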